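# A Sharp Particle Threshold for Posterior Consistency in Partially Observed McKean–Vlasov SDEs with Law-Dependent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Markov chain Monte Carlo (PMCMC) for a McKean–Vlasov stochastic differential equation (MVSDE) replaces the unknown law by a cloud of $N$ particles and redraws the cloud at each proposal. We ask how fast $N$ must grow with the sample size for the resulting posterior to find the true parameter. For $n$ noisy observations on a fixed time interval, the answer is $N\gg n^{1/6}$. This condition is sufficient for a general class of nonlinear multidimensional models with law-dependent diffusion. It is necessary in a two-dimensional gating model: when $N$ has order $n^{1/6}$, the posterior concentrates at a wrong value given by a cubic equation. In that model we also find the exact bias above the threshold, and a second transition at $N\asymp n^{1/4}$, where the limiting coverage of credible intervals jumps from zero to one. The failure needs both law-dependent diffusion and redrawing. Without the first, $N=1$ gives consistency. Without the second, any $N\to\infty$ does.

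**Keywords:** McKean–Vlasov SDEs, particle MCMC, posterior consistency, relative entropy, Bernstein–von Mises theorem.

## 1 Introduction

Section 1.1 motivates the problem, Section 1.2 describes the results and their relation to earlier work, and Section 1.3 gives the plan.

### 1.1 Background and Motivation

In mean-field models of neural populations, the noise acting on one neuron depends on the distribution of the whole population. Ning and Wu (2026) developed PMCMC methods for such models under partial observation, building on Awadelkarim and Jasra (2024) and Jasra and Wu (2025). Their sampler targets a posterior whose likelihood is averaged over a simulated cloud of $N$ particles. For fixed data they bound the particle bias by $CN^{-1/2}$, the same bound as when only the drift depends on the law.

The constant $C$ depends on the data set, and Jasra and Wu (2025) remark that theirs grows exponentially with the number of observations. Such bounds say little about large samples. This matters most when the diffusion depends on the law, because frequent observations reveal the volatility, and the simulated volatility carries Monte Carlo noise. Two questions arise:

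- How many particles does the approximate posterior need in order to be consistent?
- What does it converge to when there are too few?

### 1.2 Contributions

We answer both questions for $n$ observations with Gaussian noise on a fixed time interval. Theorem 4.1 proves consistency for general models when $N/n^{1/6}\to\infty$. This is far below the size $N\asymp n^{1/2}$ at which the Monte Carlo error $N^{-1/2}$ matches the statistical error $n^{-1/4}$ of volatility estimation (Gloter and Jacod, 2001). Theorem 5.1 shows that the condition cannot be weakened, and computes the posterior limit on both sides of the threshold. We also show that holding the random numbers of the cloud fixed removes the threshold.

The closest general theory is that of Lie, Sullivan and Teckentrup (2018). Their "marginal" and "sample" approximations correspond to our two posteriors, and they bound the errors of both for fixed data. Our results separate the two as the data grow. Martínek et al. (2026) study pseudo-marginal samplers with stochastic forward solvers. Sharp propagation of chaos is known for constant diffusion (Lacker, 2023), and for time marginals with law-dependent diffusion (Grass, Guillin and Poquet, 2024). Those estimates show that a relative entropy is small, whereas we work with an entropy that may diverge. To our knowledge, no consistency threshold was known for these posteriors.

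Several ingredients are borrowed. High-gain feedback couplings are used by Kulik and Scheutzow (2020). The roles of entropy and tests in posterior consistency go back to Schwartz (1965). Local averaging of noisy data is as in Jacod et al. (2009), and the Fisher information in Lemma S.2 is that of Gloter and Jacod (2001) and Reiß (2011). Marginal likelihood is known to shrink the scale of a Gaussian prior that is rougher than the truth (Szabó et al., 2013). Fixing the random numbers is standard in simulation-based estimation (McFadden, 1989).

### 1.3 Organization of the Paper

Section 2 sets up the model and Section 3 defines the two posteriors. Section 4 states the consistency theorem, Section 5 solves the gating model, and Section 6 concludes. Assumptions and proofs are in the Supplementary Material.

## 2 Model Formulation

### 2.1 Partially Observed McKean–Vlasov SDEs

For $\theta\in\Theta\subset\mathbb R^{d_\theta}$ and $t\in[0,1]$, let
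$$dX_t=a_\theta[X_t,\mu_{t,\theta}]\,dt+b_\theta[X_t,\mu_{t,\theta}]\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{2.1}$$
where $\mu_{t,\theta}$ is the law of $X_t$. The coefficients depend on the law through scalar kernels:
$$a_\theta[x,\mu]=a_\theta\big(x,\bar\zeta_{1,\theta}(x,\mu)\big),\quad b_\theta[x,\mu]=b_\theta\big(x,\bar\zeta_{2,\theta}(x,\mu)\big),\quad \bar\zeta_{j,\theta}(x,\mu)=\int\zeta_{j,\theta}(x,z)\,\mu(dz).$$
The data are
$$Y_j=X_{j/n}+\tau\xi_j,\qquad j=1,\dots,n,\tag{2.2}$$
with $\tau>0$ known and independent standard Gaussian vectors $\xi_j$. We write $\nu$ for the prior, and $P_0,E_0$ for probability and expectation under the true value $\theta_0$.

### 2.2 Particle Approximation

Given independent Brownian motions $\omega=(W^1,\dots,W^N)$, the cloud solves
$$dX^i_t=a_\theta[X^i_t,\mu^N_{t,\theta}]\,dt+b_\theta[X^i_t,\mu^N_{t,\theta}]\,dW^i_t,\qquad X_0^i=x_0,\qquad \mu^N_{t,\theta}=\frac1N\sum_{i=1}^N\delta_{X^i_t}.$$
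Let $(\tilde X,\tilde Y)$ be defined by (2.1)–(2.2) with $\mu^N_{t,\theta}$ in place of $\mu_{t,\theta}$, and with noises $(\tilde W,\tilde\xi)$ independent of $\omega$. Denote the conditional law of $\tilde Y$ given $\omega$ by $P^N_\theta(\cdot\mid\omega)$, its density by $p^N_\theta(y\mid\omega)$, and its average over $\omega$ by $\bar P^N_\theta$.

## 3 Methodology

### 3.1 PMCMC with a Refreshed Cloud

The single-level algorithm of Ning and Wu (2026) proposes a parameter, simulates a new cloud, runs a particle filter, and performs a Metropolis–Hastings step. In continuous time, the parameter marginal of its target is
$$\bar\pi^N_n(d\theta)\propto E_\omega\big[p^N_\theta(Y\mid\omega)\big]\,\nu(d\theta).$$

### 3.2 PMCMC with a Frozen Cloud

One may instead draw $\omega$ once and use it to drive the cloud at every proposed parameter. The cost per iteration is unchanged. The particle filter is unbiased given $\omega$, so by Andrieu, Doucet and Holenstein (2010) the target becomes
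$$\hat\pi^N_n(d\theta)\propto p^N_\theta(Y\mid\omega)\,\nu(d\theta).$$

We work in continuous time to isolate the effect of $N$. For fixed $n$ and $N$ the Euler likelihoods converge uniformly in $\theta$, since the observation density is bounded and Lipschitz. The results below therefore also hold for Euler targets whose step size decreases sufficiently fast.

## 4 Theoretical Results

The assumptions are listed in Section S.1. They concern regularity (A1), identifiability from the volatility (A2), and nondegeneracy of the diffusion kernel (A3). Let $n\to\infty$ and $N=N_n$. A posterior $\pi_n$ is *consistent* if $\pi_n(|\theta-\theta_0|>\epsilon)\to0$ in probability for each $\epsilon>0$.

**Theorem 4.1 (Consistency).** *Assume (A1) and (A2).*

1. *If (A3) holds and $N/n^{1/6}\to\infty$, then $\bar\pi^N_n$ is consistent.*
2. *If $b_\theta$ does not depend on the law, then $\bar\pi^N_n$ is consistent for every sequence $N\ge1$.*
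3. *If $N\to\infty$, however slowly, then $\hat\pi^N_n$ is consistent.*

The exponent comes from comparing two entropies. Lemma S.1 shows that the particle model can imitate the true data at a cost of order at most
$$1+\frac{n^{1/4}}{N^{1/2}}+\frac{n^{1/2}}{N^2}.$$
Moving the cloud by a macroscopic amount, as a wrong parameter would require, costs at least order $N$. The first quantity is $o(N)$ exactly when $N\gg n^{1/6}$.

## 5 A Gating Model

### 5.1 The Model

In the neuron model used by Ning and Wu (2026), the voltage noise depends on the population mean of a gating variable. We keep only this feature. Let $X=(U,V)$, $X_0=0$, and
$$dU_t=\sqrt{f\big(\theta\,E[V_t]\big)}\,dW^{(1)}_t,\qquad dV_t=dt+dW^{(2)}_t.\tag{5.1}$$
Here $f\in C^2(\mathbb R)$, $f>0$, $f'>0$, and the functions $f$, $1/f$, $f''$ and $(1+|u|)f'(u)$ are bounded. An example is $f=2+\tanh$.

The coupling strength $\theta$ lies in $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. The true value is interior, and the prior has a continuous positive density. Assumptions (A1)–(A3) hold with $\zeta_2(x,z)=z_2$. Put
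$$\iota(t)=\frac{f'(\theta_0t)^2}{8\tau f(\theta_0t)^{3/2}},\qquad J=\frac14\int_0^1\sqrt{\iota(t)}\,dt.$$

### 5.2 Posterior Limits

**Theorem 5.1 (Phase diagram).** *In model (5.1), let $N\to\infty$ with $N=o(\sqrt n)$, and let $\vartheta$ be a draw from $\bar\pi^N_n$. The following limits hold in probability.*

**(a)** *If $N^{3/2}n^{-1/4}\to\gamma\in[0,\infty)$, then $\vartheta\to\max(\theta_-,\theta^*_\gamma)<\theta_0$, where $\theta^*_\gamma$ is the unique real root of*
$$J\theta^3=\gamma\,\theta_0(\theta_0-\theta).$$

**(b)** *If $n^{1/6}\ll N\ll n^{1/4}$, then $N^{3/2}n^{-1/4}(\vartheta-\theta_0)\to-J\theta_0^2$.*

**(c)** *If $n^{1/4}/N\to\beta\in[0,\infty)$, then the posterior law of $\sqrt N(\vartheta-\theta_0)$ converges in total variation to $\mathcal N(-\beta J\theta_0^2,\theta_0^2)$.*

**Corollary 5.2.** *In model (5.1) with $N\to\infty$, the posterior $\bar\pi^N_n$ is consistent if and only if $N/n^{1/6}\to\infty$. Moreover, for every interior $\theta_0$ and every $\epsilon>0$,*
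$$\lim_{N\to\infty}\limsup_{n\to\infty}E_0\,\bar\pi^N_n(\theta>\theta_-+\epsilon)=0.$$

So with a large fixed cloud, enough data drive the posterior toward the weakest coupling that the prior allows. The reason is that the true volatility is smooth, while the simulated one has Brownian fluctuations of size $\theta/\sqrt N$. The data favour values of $\theta$ that suppress them.

The limit in (c) is not random. Let $z$ be the standard normal quantile of order $1-\alpha/2$. The equal-tailed $(1-\alpha)$ credible interval has limiting coverage one if $\beta J\theta_0<z$, and zero if $\beta J\theta_0>z$. Its limiting coverage is also zero in (a) and (b).

## 6 Conclusion

Law-dependent diffusion leaves the known fixed-data bounds for PMCMC unchanged, but it alters the large-sample behaviour of the target. With a refreshed cloud, $N\gg n^{1/6}$ is the exact growth condition that guarantees consistency over the class considered here. A frozen cloud needs only $N\to\infty$.

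These results concern target distributions on a fixed time horizon. They do not address the mixing of the chains or the coverage of frozen-cloud credible sets. Necessity is proved for the family (5.1) and is not claimed for every individual model.

## S Supplementary Material

### S.1 Regularity Assumptions

**(A1)** $\Theta$ is a compact box. The functions $a_\theta(x,u)\in\mathbb R^d$ and $b_\theta(x,u)\in\mathbb R^{d\times d}$ are bounded and Lipschitz in $(\theta,x,u)$, and $b_\theta b_\theta^\top$ is uniformly positive definite. The functions $\zeta_{1,\theta}$, $\zeta_{2,\theta}$ and $\nabla_z\zeta_{2,\theta}$ are Lipschitz in $(\theta,x,z)$.

**(A2)** The prior satisfies $\nu(|\theta-\theta_0|\le\epsilon)\ge c\epsilon^{d_\theta}$ for $\epsilon\le1$. Put $S_\theta(t,x)=(b_\theta b_\theta^\top)[x,\mu_{t,\theta}]$. Then $P_0$-almost surely, $\theta_0$ is the only $\theta$ with $S_\theta(t,X_t)=S_{\theta_0}(t,X_t)$ for all $t$.

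**(A3)** The function $\zeta_{2,\theta_0}(x,\cdot)$ is nonconstant for every $x$, and $\nabla_z\zeta_{2,\theta_0}(x_0,x_0)\ne0$.

Throughout, $c$ and $C$ are positive constants independent of $n$, $N$ and $\theta$, and
$$r=\sqrt n,\qquad k=\sqrt{r/N}.$$
For posterior draws, $O_P$ and $o_P$ refer to the joint law of the data and the draw. We use three standard facts.

**(F1) Stability and propagation of chaos.** Under (A1), $\mu_{t,\theta}$ is Lipschitz in $\theta$ and $\frac12$-Hölder in $t$ for the Wasserstein distance $\mathcal W_1$. If $\bar X^i$ solves (2.1) with noise $W^i$, then $E|X^i_t-\bar X^i_t|^2\le C/N$. Also $\sup_{t,\theta}E\,\mathcal W_1(\mu^N_{t,\theta},\mu_{t,\theta})\to0$ (Sznitman, 1991; Fournier and Guillin, 2015).

**(F2) Entropy and drift.** If $W$ is a Brownian motion and $v$ is adapted, the law of $W+\int_0^\cdot v$ has entropy at most $\frac12E\int|v|^2$ relative to Wiener measure. Conversely, under a law of finite relative entropy, the coordinate process has this form, with equality (Föllmer, 1985; Lehec, 2013). We include the observation noises by regarding them as Brownian increments over unit intervals after time 1.

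**(F3) Hanson–Wright inequality.** For a standard Gaussian vector $\mathbf z$, a symmetric matrix $H$ and $u>0$,
$$P\Big(|\mathbf z^\top H\mathbf z-\operatorname{tr}H|>C\big(\|H\|_F\sqrt u+\|H\|_{\rm op}u\big)\Big)\le2e^{-u}$$
(Rudelson and Vershynin, 2013).

### S.2 Proof of Theorem 4.1

Fix $\varepsilon>0$. There are four steps.

**Step 1: Change of measure.** Let $\mathbb P$ be the law of $(\vartheta,\omega,\tilde W,\tilde\xi)$ with $\vartheta\sim\nu$ independent of the noises. We use the prior conditioned on $\{|\theta-\theta_0|\le r^{-1/2}\}$, whose entropy relative to $\nu$ is at most $C\log n$.

For part 1, let $P'$ be the average of the laws $P'_\theta$ of Lemma S.1(i) under this conditioned prior. Then $\|P'-P_0\|_{\rm TV}\le\varepsilon$. Define $\mathbb Q$ by giving $\tilde Y$ the law $P'$ and keeping the $\mathbb P$-conditional law given $\tilde Y$. Under $\mathbb Q$, the variable $\vartheta$ is a draw from $\bar\pi^N_n$ with data $\tilde Y$. The chain rule and data processing give
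$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}\Big(P'\,\Big\|\int\bar P^N_\theta\,\nu(d\theta)\Big)\le K:=C_\varepsilon\big(\log n+k+r/N^2\big).$$
Since $N^3/r\to\infty$, we have $K=o(N)$ and $K=o(r)$.

For part 2, take $P'=P_0$. Lemma S.1(ii) and convexity give $K=C\log n$.

For part 3, give $(\tilde Y,\omega)$ the product of $P_0$ and Wiener measure, and keep the conditional law given this pair. Now $\vartheta$ is a draw from $\hat\pi^N_n$, and Lemma S.1(ii) gives $K=C(\log n+r/N)=o(r)$.

In each case, apply (F2) conditionally on $\vartheta$. Under $\mathbb Q$ the noises are independent Brownian motions plus drifts of total expected energy at most $2K$.

**Step 2: The cloud stays near its limit.** In parts 1 and 3,
$$E_{\mathbb Q}\int_0^1\mathcal W_1(\mu^N_{t,\vartheta},\mu_{t,\vartheta})\,dt\to0.\tag{S.1}$$
For part 1, compare the cloud with the one driven by the $\mathbb Q$-Brownian motions alone. By Gronwall's inequality, the mean squared distance per particle is at most $CK/N\to0$. Then apply (F1).

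For part 3, $\omega$ has Wiener law, so it suffices to show that $E\sup_\theta\int\mathcal W_1(\mu^N_{t,\theta},\mu_{t,\theta})\,dt\to0$. The Burkholder and Gronwall inequalities give $\|\sup_t|X^i_{t,\theta}-X^i_{t,\theta'}|\|_{L^p}\le C_p|\theta-\theta'|$ for every $p$, uniformly in $N$. Kolmogorov's criterion then yields
$$E\sup_{|\theta-\theta'|\le u}\sup_t|X^i_{t,\theta}-X^i_{t,\theta'}|\le C\sqrt u.$$
Apply (F1) on a finite $u$-net and let $u\downarrow0$.

Part 2 does not need (S.1), because its diffusion coefficient does not involve the cloud.

**Step 3: Recovering the volatility.** Choose integers $m$ with $K\ll m\ll r$. For $0\le j<m$, let $\hat X_j$ be the mean of the first $\lfloor r\rfloor$ observations after time $j/m$. For large $n$ these windows are disjoint and have length at most $2/r$. Define
$$\mathcal D_n(\theta,y)=\max_{i<m}\Big|\sum_{j<i}\Big\{(\hat X_{j+1}-\hat X_j)^{\otimes2}-m^{-1}S_\theta(j/m,\hat X_j)\Big\}\Big|.$$

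Under $\mathbb Q$, the process $\tilde X$ has a bounded diffusion coefficient and a drift of expected energy at most $CK$. Hence
$$E_{\mathbb Q}\sum_j|\hat X_j-\tilde X_{j/m}|^2\le C(m+K)/r\to0.$$
Here the martingale and the centred observation noise contribute $Cm/r$. The drift and the shifts of the observation noise contribute $CK/r$, by Cauchy–Schwarz.

The squared drift increments over the $m$ blocks have expected sum at most $CK/m\to0$. By Doob's inequality, the realized covariance of the martingale part is uniformly within $O_P(m^{-1/2})$ of its bracket. By (S.1), this bracket is uniformly within $o_P(1)$ of $\int_0^\cdot S_\vartheta(t,\tilde X_t)\,dt$. So are the Riemann sums in $\mathcal D_n$, since $S_\theta$ is Lipschitz in $x$ and Hölder in $t$. Therefore
$$\mathcal D_n(\vartheta,\tilde Y)\to0\quad\text{in }\mathbb Q\text{-probability}.\tag{S.2}$$

**Step 4: Identification.** The same estimates under $P_0$ show that, uniformly in $\theta$ and in probability,
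$$\mathcal D_n(\theta,Y)\to\mathcal D(\theta):=\sup_t\Big|\int_0^t(S_{\theta_0}-S_\theta)(u,X_u)\,du\Big|.$$
By (A2) and compactness, $\inf_{|\theta-\theta_0|\ge\epsilon}\mathcal D(\theta)>0$ almost surely. So for some $c>0$, the event $\{\inf_{|\theta-\theta_0|\ge\epsilon}\mathcal D_n>c\}$ eventually has $P_0$-probability at least $1-\varepsilon$, and hence $\mathbb Q$-probability at least $1-2\varepsilon$.

By (S.2), $\mathbb Q(|\vartheta-\theta_0|\ge\epsilon)\le2\varepsilon+o(1)$. Under the true data law, the expected posterior mass of this set is at most $3\varepsilon+o(1)$. Let $\varepsilon\downarrow0$. ∎

### S.3 Proofs of Theorem 5.1 and Corollary 5.2

**Step 1: The likelihood and its quadratic approximation.** The observations of $V$ contribute a factor that is free of $(\theta,\omega)$, so we discard them. The simulated variance of $U$ is $f(\theta_0t+\eta_t)$, where
$$\eta_t=\delta t+sB_t,\qquad\delta=\theta-\theta_0,\qquad s=\theta/\sqrt N,$$
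and $B$ is a standard Brownian motion. Let $\Pi$ be the joint prior of $(\theta,\eta)$. Put
$$v_0(t)=f(\theta_0t),\qquad f_1(t)=f'(\theta_0t),\qquad h_\eta(t)=f(\theta_0t+\eta_t)-v_0(t).$$

For a function $h$ on $[0,1]$, let $\bar h_j$ be its mean over $[(j-1)/n,j/n]$. Given a variance function $v$, the vector $\sqrt n\,(Y^{(1)}_j-Y^{(1)}_{j-1})_{j\le n}$, with $Y_0=0$, is centred Gaussian with covariance
$$\Sigma(v)=\operatorname{diag}(\bar v)+n\tau^2\Lambda.$$
Here $\Lambda$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Let $R=\Sigma(v_0)^{-1}$, and let $\mathbf z$ be this vector multiplied by $R^{1/2}$. It is standard Gaussian under $P_0$. Define
$$A(h)=R^{1/2}\operatorname{diag}(\bar h)R^{1/2},\qquad\Xi(h)=\tfrac12\big(\mathbf z^\top A(h)\mathbf z-\operatorname{tr}A(h)\big).$$
With $A=A(h_\eta)$, the log-likelihood ratio against $P_0$ and its quadratic approximation are
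$$\ell(\eta)=-\tfrac12\log\det(I+A)+\tfrac12\mathbf z^\top A(I+A)^{-1}\mathbf z,\qquad q(\eta)=\Xi(f_1\eta)-\tfrac14\|A(f_1\eta)\|_F^2.$$
Let $\Pi^\ell\propto e^\ell\Pi$ and $\Pi^q\propto e^q\Pi$. The $\theta$-marginal of $\Pi^\ell$ is $\bar\pi^N_n$. That of $\Pi^q$ is proportional to $e^{\mathcal L_n(\theta)}\nu(d\theta)$, where
$$\mathcal L_n(\theta)=\log(\mathcal Z_\theta/\mathcal Z_{\theta_0}),\qquad\mathcal Z_\theta=E_B\,e^{q(\eta)}.$$

**Step 2: Transfer between the two posteriors.** We have $k\to\infty$ and $r=Nk^2$. Put $\bar k=k+\log N$ and $\beta_n=k/\sqrt N=n^{1/4}/N$. On the set $\mathcal G_n$ of Lemma S.4,
$$|\ell-q|\le C_\varepsilon\bar k^{3/2}(Nk)^{-1/2}\le C_\varepsilon\beta_n+o(1).$$
Thus, for every measurable set $F$ and large $n$,
$$\Pi^\ell(F)\le\Pi^\ell(\mathcal G_n^c)+e^{C_\varepsilon(1+\beta_n)}\,\Pi^q(F)/\Pi^q(\mathcal G_n).\tag{S.3}$$

**Step 3: The three regimes.** In case (a), $N/k\to\gamma$. Lemma S.3(i) gives, uniformly on $\Theta$,
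$$-\mathcal L_n(\theta)/k\to\frac{\gamma(\theta-\theta_0)^2}{2\theta^2}+J(\theta-\theta_0).$$
The derivative of the limit has the sign of the strictly increasing function $J\theta^3+\gamma\theta_0(\theta-\theta_0)$. Its unique minimizer on $\Theta$ is therefore $\max(\theta_-,\theta^*_\gamma)$. With probability tending to one, $\Pi^q$ gives mass at most $e^{-ck}$ to the complement of any fixed neighbourhood of this point. Since $1+\beta_n=o(k)$, (S.3) proves (a).

In case (b), write $\delta=(k/N)u$. Lemma S.3(i) gives, locally uniformly in $u$,
$$\mathcal L_n=-\beta_n^2\Big(\frac{u^2}{2\theta_0^2}+Ju+o_P(1)\Big).$$
Lemma S.3(ii) gives the global bound $\mathcal L_n\le-\beta_n^2(cu^2-O_P(1)|u|)$. Hence $\Pi^q(|u+J\theta_0^2|>\epsilon)\le e^{-c\beta_n^2}$ with probability tending to one. Since $\beta_n\to\infty$, (S.3) proves (b).

In case (c), write $\delta=u/\sqrt N$. Then $\mathcal L_n\to-u^2/(2\theta_0^2)-\beta Ju$ locally uniformly, and $\mathcal L_n\le-cu^2+O_P(1)|u|$ globally. This proves the stated limit for $\Pi^q$.

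On $\mathcal G_n$, the difference $|\ell-q|$ is now bounded. It is also at most $C_\varepsilon\sqrt N\|\eta\|_\infty$, which tends to zero under $\Pi^q$ by Lemma S.3(iii). So $\int_{\mathcal G_n}|e^{\ell-q}-1|\,d\Pi^q\to0$ in probability. Letting $\varepsilon\downarrow0$ gives $\|\Pi^\ell-\Pi^q\|_{\rm TV}\to0$, which proves (c).

**Step 4: The corollary.** All the arguments apply along subsequences. Sufficiency is Theorem 4.1. If $N/n^{1/6}\not\to\infty$, then (a) applies along a subsequence, so consistency fails. If the double limit failed, there would be $N_j\to\infty$ and $n_j\ge N_j^7$ contradicting (a) with $\gamma=0$. ∎

### S.4 Technical Proofs

**Lemma S.1.** *Assume (A1), and let $|\theta-\theta_0|\le r^{-1/2}$.*

*(i) Under (A3), for each $\varepsilon>0$ there are laws $P'_\theta$, measurable in $\theta$, such that*
$$\|P'_\theta-P_0\|_{\rm TV}\le\varepsilon,\qquad\mathrm{KL}(P'_\theta\|\bar P^N_\theta)\le C_\varepsilon\big(1+k+r/N^2\big).$$

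*(ii) We have $E_\omega\mathrm{KL}\big(P_0\|P^N_\theta(\cdot\mid\omega)\big)\le C(1+r/N)$. If $b_\theta$ does not depend on the law, the bound is $C$.*

*Proof.* Let $X$ be the true process, driven by $W$. Let $\bar X^i$ be independent solutions of (2.1) with parameter $\theta$, driven by $W^i$, and let $\bar\mu_t$ be their empirical measure. Write $\zeta=\zeta_{2,\theta}$.

**Step 1: A displacement that cancels the sampling error.** Put
$$\psi(t,x)=\int|\nabla_z\zeta_{2,\theta_0}(x,z)|^2\,\mu_{t,\theta_0}(dz).$$
Uniform ellipticity gives $\mu_{t,\theta_0}$ full support for $t>0$ (Bass, 1998, Section I.8). By (A3), $\psi$ is positive everywhere. It is Lipschitz in $x$ and $\frac12$-Hölder in $t$. Choose $\psi_0>0$ so that $\sigma=\inf\{t:\psi(t,X_t)\le\psi_0\}$ satisfies $P(\sigma\le1)\le\varepsilon$. Define
$$e_t=\bar\zeta(X_t,\bar\mu_t)-\bar\zeta(X_t,\mu_{t,\theta}),\qquad\rho^i_t=-\frac{e_t\,\nabla_z\zeta(X_t,\bar X^i_t)}{\psi(t,X_t)\vee\psi_0}.$$
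Given $X$, the increment $e_t-e_u$ is an average of independent centred variables. The Marcinkiewicz–Zygmund inequality gives $\|e_t-e_u\|_{L^8}\le C(|t-u|/N)^{1/2}$, and $e_0=0$. By Hölder's inequality,
$$\rho^i_0=0,\qquad\|\rho^i_t-\rho^i_u\|_{L^4}\le C(|t-u|/N)^{1/2}.\tag{S.4}$$

**Step 2: Steering the cloud.** Let $k_1=k\vee1$. Let $Z^i$ solve the cloud equations with the additional drift
$$u^i=-k_1(Z^i-\bar X^i-\rho^i),$$
and let $\mu^Z_t$ be their empirical measure. The difference $D^i=Z^i-\bar X^i$ satisfies
$$D^i_t=k_1\int_0^te^{-k_1(t-w)}\rho^i_w\,dw+\int_0^te^{-k_1(t-w)}\big(\Delta a^i_w\,dw+\Delta b^i_w\,dW^i_w\big),$$
where $\Delta a^i_w=a_\theta[Z^i_w,\mu^Z_w]-a_\theta[\bar X^i_w,\mu_{w,\theta}]$, and likewise for $\Delta b^i_w$. Both have $L^4$ norm at most $C(\max_j\|D^j_w\|_{L^4}+N^{-1/2})$. The Burkholder and Gronwall inequalities give $\|D^i_t\|_{L^4}\le CN^{-1/2}$, uniformly in $k_1$.

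It follows that the second integral has $L^2$ norm at most $C(Nk_1)^{-1/2}$. By (S.4), the first is within the same distance of $\rho^i_t$. Hence
$$E|D^i_t-\rho^i_t|^2\le\frac C{Nk_1},\qquad\sum_iE\int_0^1|u^i_t|^2dt\le Ck_1.\tag{S.5}$$

Put $\hat\psi_t=N^{-1}\sum_i|\nabla_z\zeta(X_t,\bar X^i_t)|^2$. For $t<\sigma$, Taylor's formula gives
$$\bar\zeta(X_t,\mu^Z_t)-\bar\zeta(X_t,\mu_{t,\theta})=e_t\Big(1-\frac{\hat\psi_t}{\psi(t,X_t)}\Big)+O\Big(\frac1N\sum_i\big(|D^i_t-\rho^i_t|+|D^i_t|^2\big)\Big).$$
Moreover $\|\hat\psi_t-\psi(t,X_t)\|_{L^4}\le C(N^{-1/2}+|\theta-\theta_0|)$. So the volatility mismatch $\mathfrak m_t=b_\theta[X_t,\mu^Z_t]-b_{\theta_0}[X_t,\mu_{t,\theta_0}]$ satisfies
$$E\big[|\mathfrak m_t|^2\mathbf 1_{t<\sigma}\big]\le C\varsigma,\qquad\varsigma:=\frac1{Nk_1}+\frac1{N^2}+\frac1r.\tag{S.6}$$

**Step 3: Steering the observed particle.** Let $Z_0=x_0$ and
$$dZ_t=\big(a_\theta[Z_t,\mu^Z_t]+u_t\big)dt+b_\theta[Z_t,\mu^Z_t]\,dW_t,\qquad u=-\lambda D,\qquad D=Z-X,$$
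where $\lambda=r+C_1$. For $C_1$ large, Itô's formula bounds the drift of $|D|^2$ by $-\lambda|D|^2+C/\lambda+2|\mathfrak m|^2$. Multiply by $e^{\lambda t}$ and stop at $\sigma$. This gives $E[|D_t|^2\mathbf 1_{t<\sigma}]\le C\varsigma/r$. Since $n=r^2$,
$$E\int_0^{\sigma\wedge1}|u_t|^2dt+\sum_{j=1}^nE\big[|D_{j/n}|^2\mathbf 1_{j/n<\sigma}\big]\le Cr\varsigma.\tag{S.7}$$

**Step 4: Entropy.** Switch all the controls off at $\sigma$. Let $Y'_j=X_{j/n}+\tau\xi_j$ for $j/n<\sigma$, and $Y'_j=Z_{j/n}+\tau\xi_j$ otherwise. Let $P'_\theta$ be the law of $Y'$. Then $Y'=Y$ outside an event of probability at most $\varepsilon$.

By pathwise uniqueness, $Y'$ is the output of the particle model with shifted noises. Before $\sigma$, the Brownian motions receive the drifts $b_\theta^{-1}u^i$ and $b_\theta^{-1}u$, and $\xi_j$ is shifted by $-D_{j/n}/\tau$. By (F2), data processing, (S.5) and (S.7),
$$\mathrm{KL}(P'_\theta\|\bar P^N_\theta)\le C(k_1+r\varsigma)\le C(1+k+r/N^2).$$

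For (ii), take $u^i=0$ and $\sigma=\infty$. By (F1) and the bound on $e_t$, (S.6) holds with $\varsigma=1/N+1/r$. It holds with $\varsigma=1/r$ if $b_\theta$ does not depend on the law. Apply Step 3, and then the entropy bound with the pair $(Y,\omega)$ as output. Since $Y$ and $\omega$ are independent, this gives (ii). ∎

The remaining lemmas use the hypotheses and notation of Section S.3. The norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{H^1}$ are on $[0,1]$.

**Lemma S.2.** *We have $0\le R_{ij}\le Cr^{-1}e^{-c|i-j|/r}$, $\|A(h)\|_{\rm op}\le C\|h\|_\infty$ and $\|A(h)\|_F^2\le Cr\|h\|_2^2$. For $h\in H^1$,*
$$\Big|\tfrac12\|A(h)\|_F^2-r\int_0^1\frac{h^2}{8\tau v_0^{3/2}}\Big|\le C\log n\,\|h\|_2\|h\|_{H^1}.$$

*Proof.* The operator bound follows from $\|R\|_{\rm op}\le1/f_-$, where $f_-=\inf f$. For constant $v$, the analogue of $\Sigma(v)$ on $\mathbb Z$ has Green function
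$$g_v(j)=\frac{e^{-\kappa|j|}}{2n\tau^2\sinh\kappa},\qquad2n\tau^2(\cosh\kappa-1)=v.$$
Here $\kappa=\sqrt v/(\tau r)+O(r^{-3})$, and $\sum_jg_v(j)^2=(4\tau rv^{3/2})^{-1}+O(r^{-3})$.

The matrix $\Sigma(v_0)$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $R$ has nonnegative entries. The vector $w_j=g_{f_-}(j-i)+g_{f_-}(j+i-1)$ satisfies $\Sigma(v_0)w\ge\mathbf e_i$ entrywise. Hence $R_{ji}\le w_j$, which is the first bound.

Next take $g=(g_{\bar v_{0,i}}(j-i))_{j\le n}$. If $\min(i,n-i)\ge Cr\log n$, then $|\Sigma(v_0)g-\mathbf e_i|\le Cr^{-3/2}$, because $v_0$ is Lipschitz and the boundary terms are negligible. For such $i$,
$$|R\mathbf e_i|^2=(4\tau r\bar v_{0,i}^{3/2})^{-1}+O(r^{-2}).$$

Write $\frac12\|A(h)\|_F^2=\iint\mathsf K(t,u)h(t)h(u)\,dt\,du$, where $\mathsf K=n^2R_{ij}^2/2$ on the cell $(i,j)$. Then $0\le\mathsf K\le Cr^2e^{-cr|t-u|}$, and Schur's test gives the Frobenius bound.

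Replacing $h(u)$ by $h(t)$ changes the integral by at most $C\|h\|_2\|h'\|_2$. The row integral of $\mathsf K$ is $r/(8\tau v_0(t)^{3/2})+O(1)$ outside boundary layers of width $C\log n/r$, and is $O(r)$ inside them. The layers contribute at most $C\log n\,\|h\|_\infty^2\le C\log n\,\|h\|_2\|h\|_{H^1}$. ∎

**Lemma S.3.** *(i) For every deterministic sequence $\varrho\ge N^{-1/2}$,*
$$\sup_{|\delta|\le\varrho}\Big|\mathcal L_n(\theta)+\frac{N\delta^2}{2\theta^2}+Jk\delta\Big|=o_P(N\varrho^2+k\varrho).$$

*(ii) Uniformly in $\theta$, $\mathcal L_n(\theta)\le-cN\delta^2+O_P(k+\sqrt N)|\delta|$. Also $\int e^q\,d\Pi\ge e^{-O_P(\bar k)}$.*

*(iii) Under $\Pi^q$, we have $r\|\eta\|_2^2=O_P(k)$ and $N\|\eta\|_\infty^2=o_P(1)$.*

*Proof.* Let $\mathcal Ig(t)=\int_0^tg$, and write
$$q(\mathcal Ig)=\langle\Psi,g\rangle-\tfrac12\langle g,Tg\rangle,\qquad g\in L^2[0,1].$$
The operator $T$ is nonnegative and has finite rank. The random element $\Psi$ is centred and quadratic in $\mathbf z$, and has covariance $T$. Put $G=(I+s^2T)^{-1}$. All estimates below are uniform in $\theta$.

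**Step 1: Spectral estimates.** Since $\log n=o(Nk)$, Lemma S.2 gives, uniformly in $g$,
$$\langle g,G^{-1}g\rangle=(1+o(1))\Big(\|g\|_2^2+\theta^2k^2\int\iota\,(\mathcal Ig)^2\Big).\tag{S.8}$$
The right side is at least $ck\|\mathcal Ig\|_\infty^2$, because $\|\mathcal Ig\|_\infty^2\le2\|\mathcal Ig\|_2\|g\|_2$. By duality and $G\le I$,
$$\langle\mathbf 1_{[u,t]},G\mathbf 1_{[u,t]}\rangle\le\min(t-u,\,C/k).\tag{S.9}$$

The eigenvalues $t_j^0$ of $\mathcal I^*\iota\mathcal I$ are the reciprocals of those of $-\phi''=\lambda\iota\phi$, $\phi(0)=\phi'(1)=0$. The classical Sturm–Liouville asymptotics give $t^0_j\sim(4J/(\pi j))^2$. By (S.8) and the min–max principle, the eigenvalues $t_j$ of $T$ satisfy
$$1+s^2t_j=(1+o(1))(1+\theta^2k^2t_j^0)$$
uniformly in $j$. The Frobenius bound of Lemma S.2 also gives $s^2t_j\le Ck^2/j^2$. Hence $\operatorname{tr}(I-G)$ and $\log\det G^{-1}$ are at most $Ck$, and dominated convergence gives
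$$\frac1k\operatorname{tr}(I-G)^2\to\int_0^\infty\Big(1+\frac{\pi^2u^2}{16J^2\theta^2}\Big)^{-2}du=J\theta.\tag{S.10}$$

**Step 2: The Gaussian integral.** Completing the square gives
$$\log\mathcal Z_\theta=-\frac{\delta^2}{2s^2}\big(1-\langle\mathbf 1,G\mathbf 1\rangle\big)+\delta\langle\mathbf 1,G\Psi\rangle-\Phi(\theta),\tag{S.11}$$
where $\Phi=\frac12\log\det G^{-1}-\frac12s^2\langle\Psi,G\Psi\rangle$. We have $\theta\partial_\theta G=-2(G-G^2)$ and $\theta\partial_\theta(s^2G)=2s^2G^2$.

By (S.9), $\langle\mathbf 1,G\mathbf 1\rangle\le C/k$. Also $\langle\mathbf 1,G\Psi\rangle$ and its $\theta$-derivative have variance at most $CN/k$. Integrating in $\theta$ gives $\sup_\theta|\langle\mathbf 1,G\Psi\rangle|=o_P(\sqrt N)$.

Next,
$$\theta\Phi'(\theta)=\operatorname{tr}(I-G)-s^2\langle\Psi,G^2\Psi\rangle,$$
whose mean is $\operatorname{tr}(I-G)^2$. The gradient of $s^2\langle\Psi,G^2\Psi\rangle$ in $\mathbf z$ is $2A(h)\mathbf z$, with $h=s^2f_1\mathcal IG^2\Psi$. Use the Gaussian Poincaré inequality, the equivalence of moments of Gaussian polynomials of degree at most two, and (S.8). They give
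$$\operatorname{Var}\Phi'(\theta)\le C\sum_jE_0[\bar h_j^2]\,R_{jj}\le Cr\,E_0\|h\|_2^2\le\frac{Cr}{k^2}\,s^4\operatorname{tr}(G^3T)\le Ck.$$
With (S.10), this shows that $\sup_\theta E_0|\Phi'(\theta)-Jk|=o(k)$. Integrating over $|\delta|\le\varrho$ and using (S.11) proves (i).

The quantity $s^2\langle\Psi,G\Psi\rangle$ increases with $\theta$ and has mean at most $Ck$. Hence $\sup_\theta|\Phi'|=O_P(k)$. By (S.11),
$$-CN\delta^2-O_P(k+\sqrt N)|\delta|\le\mathcal L_n(\theta)\le-cN\delta^2+O_P(k+\sqrt N)|\delta|.\tag{S.12}$$
Also $\log\mathcal Z_{\theta_0}\ge-Ck$. Integrating over $|\delta|\le N^{-1/2}$ completes (ii).

**Step 3: The size of $\eta$.** By (S.12), $|\delta|=O_P(k/N+N^{-1/2})$ under $\Pi^q$. Since $\delta$ is also bounded, $N\delta^2=O_P(k)$. Given $\theta$ and the data,
$$\eta=\delta\,\mathcal IG\mathbf 1+s^2\mathcal IG\Psi+\eta^c,$$
where $\eta^c$ is centred Gaussian with covariance $s^2\mathcal IG\mathcal I^*$. By (S.9), the first term has supremum norm at most $C|\delta|/k$, so it satisfies both bounds in (iii).

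Consider the processes $\eta^c$, $s^2\mathcal IG\Psi$ and $\partial_\theta(s^2\mathcal IG\Psi)$. For fixed $\theta$, their increments over $[u,t]$ are centred Gaussian polynomials of degree at most two. By (S.9), their variance is at most
$$CN^{-1}\min(t-u,1/k)\le CN^{-1}k^{-1/2}(t-u)^{1/2}.$$
Their expected squared $L^2$ norms are thus at most $C/(Nk)=Ck/r$. By Kolmogorov's criterion, their expected supremum norms are at most $CN^{-1/2}k^{-1/4}$. Integrating the derivative makes the bounds on $s^2\mathcal IG\Psi$ uniform in $\theta$. This proves (iii). ∎

**Lemma S.4.** *For each $\varepsilon>0$ there are data-dependent sets $\mathcal G_n$ such that*
$$\limsup_nE_0\big[\Pi^\ell(\mathcal G_n^c)+\Pi^q(\mathcal G_n^c)\big]\le\varepsilon,$$
*and on which $\|\eta\|_\infty^2\le C_\varepsilon\bar k/(Nk)$ and $|\ell(\eta)-q(\eta)|\le C_\varepsilon\bar k\|\eta\|_\infty$.*

*Proof.* Note that $\bar k/(Nk)\to0$, and define
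$$\mathcal H_M=\big\{r\|\eta\|_2^2\le M\bar k,\ \ Nk\|\eta\|_\infty^2\le M\bar k\big\}.$$

**Step 1: The remainder on $\mathcal H_M$.** Fix $\eta\in\mathcal H_M$. Put $A=A(h_\eta)$ and $H=A(I+A)^{-1}-A(f_1\eta)$. Since $|h_\eta-f_1\eta|\le C\eta^2$, Lemma S.2 gives
$$\|H\|_F\le C_M\sqrt{\bar k}\,\|\eta\|_\infty,\qquad\|H\|_{\rm op}\le C\|\eta\|_\infty.$$
Expanding the logarithm gives
$$\ell-q=\tfrac12(\mathbf z^\top H\mathbf z-\operatorname{tr}H)+O_M(\bar k\|\eta\|_\infty).$$
By (F3), for any $L$ the event $\mathcal B_\eta=\{|\ell-q|>C_{M,L}\bar k\|\eta\|_\infty\}$ has probability at most $2e^{-L\bar k}$.

The Gaussian formula for exponential moments gives $E_0[e^{2\ell}+e^{2q}]\le e^{C_M\bar k}$. By Cauchy–Schwarz and Fubini's theorem, after enlarging $C_{M,L}$,
$$E_0\int_{\mathcal H_M}(e^\ell+e^q)\mathbf 1_{\mathcal B_\eta}\,d\Pi\le e^{-L\bar k}.\tag{S.13}$$

Let $\mathcal G_n$ consist of the points of $\mathcal H_M$ for which $\mathcal B_\eta$ does not occur. By (S.13) and Lemma S.3(ii)–(iii), $\limsup_n E_0\Pi^q(\mathcal G_n^c)$ is as small as we wish when $M$ and $L$ are large. On $\mathcal G_n$ we eventually have $|\ell-q|\le\bar k$. Consequently
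$$\int e^\ell\,d\Pi\ge e^{-O_P(\bar k)}.\tag{S.14}$$

It remains to control $\Pi^\ell(\mathcal H_M^c)$. Given $L$, we construct events $\mathcal E_n$ with $P_0(\mathcal E_n^c)\le1/L$ such that, for all large $M$,
$$E_0\Big[\mathbf 1_{\mathcal E_n}\int_{\mathcal H_M^c}e^\ell\,d\Pi\Big]=\int_{\mathcal H_M^c}P_\eta(\mathcal E_n)\,d\Pi\le Ce^{-L\bar k}.\tag{S.15}$$
Here $P_\eta=e^{\ell(\eta)}P_0$. The lemma then follows from (S.13)–(S.15), by choosing first $L$ and then $M$.

**Step 2: A test.** Let $\mathcal V$ be the space of continuous piecewise linear functions on $\lceil k\rceil$ equal cells. For $g\in\mathcal V$ we have $\|g\|_{H^1}\le Ck\|g\|_2$ and $\|g\|_\infty^2\le Ck\|g\|_2^2$. Since $k\log n=o(r)$, Lemma S.2 gives
$$\|A(g)\|_F^2\ge cr\|g\|_2^2,\qquad\|A(g)\|_{\rm op}\le C\sqrt{k/r}\,\|A(g)\|_F.\tag{S.16}$$
Define
$$\mathcal E_n=\big\{\Xi(g)\le(L\bar k)^{1/2}\|A(g)\|_F\ \text{ for all }g\in\mathcal V\big\}.$$
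The supremum of $\Xi(g)^2/\|A(g)\|_F^2$ over $\mathcal V\setminus\{0\}$ has mean $\frac12\dim\mathcal V\le k$. Markov's inequality gives $P_0(\mathcal E_n^c)\le1/L$.

**Step 3: Power of the test.** Let $B^\circ\in\mathcal V$ interpolate $B$. Chernoff bounds for the independent increments and bridges show that, outside a set of $\Pi$-mass $Ce^{-L\bar k}$,
$$\|(B^\circ)'\|_2^2+k^2\|B-B^\circ\|_2^2+k\|B-B^\circ\|_\infty^2\le C_L\bar k.\tag{S.17}$$
Assume (S.17). Put $\eta^\circ=\delta t+sB^\circ$, $h^\circ=h_{\eta^\circ}$ and $\chi=\sqrt r\,\|h^\circ\|_2$. Let $g\in\mathcal V$ interpolate $h^\circ$.

If $|\delta|\ge4\|sB^\circ\|_\infty$, then $|h^\circ|\ge c|\delta|$ on $[\frac12,1]$, because $f'>0$ and $\delta$ is bounded. Otherwise $|\delta|\le C_L(\bar k/N)^{1/2}$. In both cases,
$$\|h^\circ\|_{H^1}\le C\|\eta^\circ\|_{H^1}\le C_L\big(\|h^\circ\|_2+(\bar k/N)^{1/2}\big).\tag{S.18}$$
Together with (S.17) and $r=Nk^2$, this yields
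$$\sqrt r\,\big(\|h_\eta-h^\circ\|_2+\|h^\circ-g\|_2\big)\le C_L\big(\bar k^{1/2}+\chi/k\big).$$

Suppose first that $\chi\ge M_1\bar k^{1/2}$, with $M_1$ large depending on $L$. Then $\|A(g)\|_F\ge c\chi$ and $\|A(h_\eta-g)\|_F\le\frac12\|A(g)\|_F$. Under $P_\eta$, the vector $\mathbf z$ has covariance $I+A(h_\eta)$, which is bounded in operator norm. The mean of $\Xi(g)/\|A(g)\|_F$ is
$$\frac{\operatorname{tr}\big(A(g)A(h_\eta)\big)}{2\|A(g)\|_F}\ge\tfrac14\|A(g)\|_F\ge cM_1\bar k^{1/2}.$$
By (F3) and (S.16), its deviation from the mean exceeds $C(L\bar k)^{1/2}$ with probability at most $2e^{-L\bar k}$, since $\bar kk/r\to0$. Hence $P_\eta(\mathcal E_n)\le2e^{-L\bar k}$.

Suppose instead that $\chi<M_1\bar k^{1/2}$. The function $w=\min(|\eta^\circ|,1)$ satisfies $w\le C|h^\circ|$ and $w(0)=0$. By (S.18),
$$r\|w\|_2^2\le C_L\bar k,\qquad\|w\|_\infty^2\le2\|w\|_2\|w'\|_2\le C_L\bar k/(Nk)\to0.$$
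So $w=|\eta^\circ|$ for large $n$, and (S.17) gives $\eta\in\mathcal H_M$ for all large $M$. The two cases prove (S.15). ∎
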